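# MIND THE TIE: RECENCY AND THE COST OF REPLACING ATTENTION BY RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which layers make an attention model expensive to replace by a recurrent one? For unique hard-attention transformers without positional encodings, exact replacement can require doubly exponentially many state bits. We show that this cost depends on how many masked layers break ties *toward* the querying position. With $m$ symbols and $k$ masked retrievals, of which $t$ break ties in this way, the worst-case memory is $k^{m^{\Theta(2^t)}}$ bits. For fixed $m$ and $t$, every such transformer has a polynomial-size recurrent replacement, whatever its depth, width and masks. For fixed $t$, the optimal degree in $k$ is $(1+o(1))m^{2^t}$ as $m$ grows. The recurrent update can be chosen independently of the transformer's weights. We also classify arbitrary mask interleavings, a problem left open by *Mind the Mask*. A fixed mask sequence admits polynomial replacement over all alphabets exactly when it avoids the subsequence "not Past, not All, not Future".

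## 1 INTRODUCTION

A hard-attention layer needs a rule for choosing among equally scored keys. Under a mask, the two standard rules behave differently. One selects the maximizer closest to the query, and the other selects the most distant one. We call these *near* and *far* retrievals, and ask how the cost of recurrent replacement depends on the number of each.

Anonymous (2026), henceforth MtM, proves that exact replacement has polynomial cost for unmasked transformers, exponential cost for causal ones, and doubly exponential cost for mixed masks. Its doubly exponential witness has four symbols and a growing number of near retrievals. We show that this growth is necessary. With a bounded number of near retrievals, the causal and mixed classes have the same tower height. If the alphabet is also fixed, all three classes have polynomial cost.

To see why, cut the input into intervals on which each activation is a function of a short local label. A far retrieval subdivides the intervals without creating labels. A near retrieval can square the number of labels. The number of intervals is polynomial in depth, and the number of labels sets the degree. The main difficulty is to maintain such a description online, because symbols not yet read can change the labels of the whole prefix.

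**Table 1:** Worst-case size of an exact recurrent replacement for a source of size $s$.

| Near retrievals | Alphabet | Causal masks | Arbitrary masks | Status |
|---|---|---|---|---|
| bounded | fixed | $\mathrm{poly}(s)$ | $\mathrm{poly}(s)$ | Cor. 3.5 |
| bounded | growing | $2^{s^{\Theta(1)}}$ | $2^{s^{\Theta(1)}}$ | Cor. 3.5 |
| unbounded | fixed or growing | $2^{s^{\Theta(1)}}$ | $2^{2^{s^{\Theta(1)}}}$ | Bergsträßer et al. (2026); MtM |

### 1.1 Related work

Bergsträßer et al. (2026) establish exponential succinctness of unique hard attention over recurrence. They prove that non-emptiness is EXPSPACE-complete, and that it lies in NEXP for causal leftmost attention. MtM supplies the mask hierarchy, the use of occurrence profiles, and a depth-sensitive bound for causal layers followed by unmasked layers. That bound rests on the activation count of Yang et al. (2024). Over a fixed alphabet, it guarantees polynomial replacement through $\log\log s+O(1)$ causal retrievals. Our witnesses adapt MtM's doubling construction and dictionary mechanism.

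Jerad et al. (2025) show that tie-breaking affects expressivity: causal leftmost attention corresponds to temporal logic with only the "once" operator. Counting near retrievals is analogous to counting nested until and since operators (Etessami & Wilke, 1996; Thérien & Wilke, 2004). Those hierarchies concern definability, whereas we measure memory and circuit size.

The case $t=0$ has close precedents. Weis & Immerman (2009) use iterated first and last occurrences to show that satisfiability of $\mathrm{FO}^2[<]$ is NP-complete over a fixed alphabet. For $k$-piecewise testable languages, Masopust & Thomazo (2015) obtain the tight automaton depth $\binom{k+m}{k}-1$. Karandikar et al. (2015) count $2^{\Theta(k^{m-1}\log k)}$ classes of Simon's congruence for fixed $m$.

Closest among transformer results is the length-generalization bound $\binom{O(k)+m}{m}$ of Henry et al. (2026), for $k$-layer causal softmax models at fixed precision. They note that this bound does not carry over to their extension with local attention. We therefore claim no novelty for the binomial count at $t=0$. Our contributions are the dependence on near retrievals, the online compiler for arbitrary masks, the corresponding memory lower bounds, and the mask classification.

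### 1.2 Summary of results

There are two main theorems.

- **Near retrievals set the exponent (Section 3).** Theorem 3.1 determines worst-case memory in terms of $m$, $k$ and $t$. Its upper bound allows any width and any number of unmasked retrievals.
- **A classification of mask sequences (Section 4).** Theorem 4.1 gives upper and lower bounds for every interleaving. They depend only on the number of masked retrievals and the location of one layer.

The first theorem implies that a doubly exponential gap needs $\Omega(\log s)$ near retrievals, and this many suffice. Its proof also shows that non-emptiness is NP-complete for fixed $m$ and $t$.

## 2 MODELS AND REPLACEMENT COST

We use the models of MtM. The alphabet $\Sigma$ is listed explicitly and has size $m\ge2$. Logarithms have base two unless indicated. Equivalence means agreement on all nonempty words.

### 2.1 Retrievals

A *retrieval* maps a word $x_1\cdots x_L$ to a word of the same length. Its mask, Past, All or Future, makes the keys $j<i$, all keys, or the keys $j>i$ eligible at position $i$. It selects the leftmost or rightmost eligible $j$ maximizing $\mathrm{sc}(x_i,x_j)$ and outputs $\mathrm{up}(x_i,x_j)$. If no key is eligible, it outputs $\mathrm{up}(x_i,\bot)$.

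A unique hard-attention transformer (UHAT) $T$ embeds symbols as rational vectors, applies a sequence of retrievals, and thresholds the last position. Scores are inner products of affine images. Updates consist of affine maps and ReLUs, with $\bot$ read as zero. We absorb position-wise operations into the embedding and the updates. Each retrieval is a single head, and $s=|T|$ is the length of the explicit binary description.

**Definition 2.1 (Near and far).** Retrievals with mask Past or Future are *masked*. Past with rightmost ties and Future with leftmost ties are *near*. The other two masked types are *far*.

We import one arithmetic fact: all activations have $\mathrm{poly}(s)$ bits, independently of input length (Bergsträßer et al., 2026, Proposition 12). As proved in MtM, Appendix A, this bound holds however the keys are selected.

### 2.2 Recurrent recognizers

An RNN $R$ has $b(R)$ persistent bits, an initial state, and Boolean update and readout circuits. Its size $|R|\ge b(R)$ counts all of these. If $2^b$ prefixes are pairwise distinguished by nonempty suffixes, then $b(R)\ge b$.

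**Definition 2.2 (Worst-case memory).** Consider all UHATs over $m$ symbols with at most $k$ masked retrievals, at most $t$ of them near. Let $B(m,k,t)$ be the least $b$ such that each has an equivalent RNN with at most $b$ persistent bits.

### 2.3 Profiles

Following MtM, $\mathrm{prof}(x)=(\sigma_x,\pi_x)$ lists the letters of $x$ in order of first and of last occurrence. We use two facts.

- **(P1)** For a letter map $h$, the profiles of $xy$ and $h(x)$ are computable in polynomial time from $\mathrm{prof}(x)$, $\mathrm{prof}(y)$ and $h$. It suffices to replace each word by $\sigma\pi$. In particular, profiles can be multiplied.
- **(P2)** For a fixed query, the letter selected from a word of keys is its first maximizer in $\sigma$ under leftmost ties, and its last maximizer in $\pi$ under rightmost ties.

An unmasked retrieval therefore acts as a letter map determined by the profile of its input.

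## 3 NEAR RETRIEVALS SET THE EXPONENT

**Theorem 3.1 (Memory law).**

1. Let $m\ge16$, $t\ge1$, $k\ge t+3$ and $u=m^{2^t}$. For absolute constants $c,C>0$,
$$k^{\,c\,u^{1/6}}\le B(m,k,t)\le k^{\,Cu}.$$
2. Fix $t\ge0$. The lower and upper limits of $\log_k B(m,k,t)$ as $k\to\infty$ are both $(1+o(1))\,m^{2^t}$ as $m\to\infty$.
3. For $m\ge2$ and $k\ge3$,
$$\binom{k+m-4}{m-2}\le B(m,k,0)\le O(m\log m)\binom{k+m}{m}.$$

The lower bounds in items 2 and 3 hold for causal sources.

The binomial coefficients in item 3 differ by a factor of at most $(k+m)^4$. Without near retrievals, allowing arbitrary masks thus raises worst-case memory by at most a factor polynomial in $k$ and $m$.

### 3.1 A weight-independent compiler

Fix the masks and tie rules of the $k$ masked retrievals, numbered in order. The recurrent state is the following tree.

**Definition 3.2 (Sketch).** For a word $z$ and $0\le\ell\le k$, the tree $\mathrm{Sk}_\ell(z)$ has root label $\mathrm{prof}(z)$. If $\ell=k$, the root has no children. Otherwise, suppose masked retrieval $\ell+1$ has mask Past, and write
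$$z=c_1z_1c_2z_2\cdots c_rz_r,$$
where the *cuts* $c_i$ are the first occurrences of the letters of $z$. The *piece* $z_i$ is a word over $C_i=\{c_1,\dots,c_i\}$.

- If the retrieval is far, the children are $\mathrm{Sk}_{\ell+1}(z_i)$ for $i\le r$.
- If it is near, the children are $\mathrm{Sk}_{\ell+1}(z_{i,S})$ for $i\le r$ and all $S\subseteq C_i\times C_i$.

Here $z_{i,S}$ is the factor of $\rho_S(z)$ occupying the positions of $z_i$. The word $\rho_S(z)$ replaces each occurrence of a letter $a$ by $(a,b)$, where $b$ is the nearest earlier letter with $(a,b)\in S$, or $\bot$ if there is none. For mask Future, the definition is mirrored.

The relation $S$ represents the influence of the surrounding input: it records which keys are maximal for which queries. Keeping one child for each $S$ prepares for every continuation. Because $S$ relates local labels, the number of choices does not grow with width or with the number of far retrievals.

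Put
$$M=\sum_{j=0}^{t}m^{2^j}\le2m^{2^t},\qquad G=\binom{k+M}{M},\qquad N=2^{M-m}G.$$

**Proposition 3.3 (Sketch compiler).** Every UHAT with $k$ masked retrievals, $t$ of them near, has an equivalent RNN with
$$b(R)=O(NM\log M),\qquad |R|=\mathrm{poly}(N,s).$$
Its state after reading $w$ is $\mathrm{Sk}_0(w)$. Its initial state and update circuit depend only on $\Sigma$ and on the masks and tie rules of the masked retrievals.

Appendix A gives the proof. One lemma, which evaluates a retrieval on a list of sketches, supplies both the readout and the update.

### 3.2 The recurrent lower bounds

Set $Q_0=m$ and $Q_j=\lfloor m/4\rfloor^{2^j}$ for $j\ge1$.

**Proposition 3.4 (Witnesses).** Let $m\ge16$.

1. For $k\ge t+3$, some causal UHAT of size $\mathrm{poly}(m,2^t,k)$, with $t$ near and $k-t$ far retrievals, requires
$$b(R)\ge\binom{k-t+Q-4}{Q-2},\qquad Q=Q_t.$$
For $t=0$, this holds for all $m\ge2$. For $t\ge1$, $h=2^t$ and $m>2h$, it also holds with $Q=\prod_{i=0}^{h-1}(m-h-i)$.
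2. For $t\ge1$, some UHAT of size $\mathrm{poly}(m,2^t)$ with masks $\mathsf{Past}^{t-1}\,\mathsf{All}\,\mathsf{Past}\,\mathsf{All}$ requires $b(R)\ge2^{Q_{t-1}/5}$.

Both witnesses first use near retrievals to pack input symbols into a larger alphabet. The first then uses far retrievals to compute a monotone stack, one entry per retrieval. The stack serves as an address, and the suffix asks whether a given address has occurred. The second asks whether any listed set is disjoint from a later query set. Appendix B gives the constructions.

### 3.3 Succinctness and verification

**Corollary 3.5 (Replacement regimes).** For fixed $m$ and $t$, replacement has size $\mathrm{poly}(s)$. For fixed $t$ and growing alphabets, its worst-case size is $2^{s^{\Theta(1)}}$, for causal and for arbitrary masks. A family requiring $2^{2^{s^{\Omega(1)}}}$ bits must have $t=\Omega(\log s)$. Such a family exists with $m=16$ and $t=O(\log s)$.

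**Corollary 3.6 (Short accepted words).** A UHAT with a nonempty language accepts a word of length at most $2G(M+1)^{4M}$. For every fixed $m\ge2$ and every fixed bound on $t$, non-emptiness is NP-complete.

Appendix C proves Theorem 3.1 and both corollaries.

## 4 ARBITRARY MASK INTERLEAVINGS

We now fix a mask sequence $\mu_1\cdots\mu_D$ and take the worst case over tie rules. A trailing Future retrieval selects nothing at the readout position, so it can be replaced by a position-wise operation. We therefore assume $\mu_D\ne\mathsf{Future}$, and let $k$ count the masked retrievals.

Call $p$ a *pivot* if $\mu_p\ne\mathsf{Past}$ and $\mu_q\ne\mathsf{All}$ for some $p<q<D$. A pivot exists exactly when the masks contain the subsequence
$$\text{not }\mathsf{Past},\qquad\text{not }\mathsf{All},\qquad\text{not }\mathsf{Future}.$$
The first of these layers can carry a query backward. The second can compare it with each block of the prefix. The third can deliver the result to the readout.

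**Theorem 4.1 (Mask classification).**

1. If there is no pivot, every source with these masks has a replacement of size $m^{O(2^k)}\mathrm{poly}(s)$.
2. Otherwise, let $a$ count the masked retrievals strictly before the last pivot, and put $V=(m+1)^{2^a}$. Every source has a replacement of size
$$2^{O(V\log V)}\,m^{O(2^k)}\,\mathrm{poly}(s).$$
3. Both factors are necessary for $m\ge16$. If there is a pivot, some source with these masks and size $\mathrm{poly}(m,2^a,D)$ requires $2^{Q_a/5}$ bits. If $k\ge3$, some source with these masks and size $\mathrm{poly}(m,2^k,D)$ requires $Q_{k-3}/3$ bits.

The pivot-free sequences, with trailing Future masks restored, are exactly
$$\mathsf{Past}^*\ \mathsf{Future}^{\le1}\ \mathsf{All}^*\ \mathsf{Past}^{\le1}\ \mathsf{Future}^*.$$
Each fixed sequence of this form has polynomial replacement over all alphabets. For every other fixed sequence, sources of size polynomial in $m$ have worst-case cost between $2^{\Omega(m^{2^a})}$ and $2^{O(m^{2^a}\log m)}$, so the exponent $2^a$ is exact.

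The upper bound enumerates the information that can cross an input boundary up to the last pivot. For each possibility, it simulates the remaining layers deterministically. Appendix D gives the proof.

## 5 CONCLUSION

Over a fixed alphabet, recurrent memory grows polynomially with the number of far retrievals and triply exponentially with the number of near ones. For a prescribed mask sequence, the last pivot determines the dominant alphabet dependence. We have not matched the powers of $u$ in Theorem 3.1(1) at small depth, or optimized the threshold $m\ge16$. Tight bounds for every prescribed sequence of masks *and* tie rules remain open.

## REFERENCES

Anonymous. Mind the mask: A succinctness hierarchy for attention and recurrence. Under review at ICLR 2027, 2026.

P. Bergsträßer, R. Cotterell, and A. W. Lin. Transformers are inherently succinct. In *ICLR*, 2026. arXiv:2510.19315.

K. Etessami and T. Wilke. An until hierarchy for temporal logic. In *LICS*, 1996.

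H. N. Gabow, J. L. Bentley, and R. E. Tarjan. Scaling and related techniques for geometry problems. In *STOC*, 1984.

M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

S. Jerad, A. Svete, J. Li, and R. Cotterell. Unique hard attention: A tale of two sides. In *ACL (Short Papers)*, 2025.

P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 2015. arXiv:1310.1278.

T. Masopust and M. Thomazo. On $k$-piecewise testability. Full version of a DLT paper, 2015. arXiv:1412.1641.

D. Thérien and T. Wilke. Nesting until and since in linear temporal logic. *Theory of Computing Systems*, 37, 2004.

P. Weis and N. Immerman. Structure theorem and strict alternation hierarchy for FO² on words. *Logical Methods in Computer Science*, 2009. arXiv:0907.0616.

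A. Yang, D. Chiang, and D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*, 2024.

## A SKETCHES: SIZE, EVALUATION, AND UPDATE

### A.1 Counting nodes

**Lemma A.1.** The tree $\mathrm{Sk}_0(w)$ has at most $N$ nodes. If only one relation is retained for each piece, at most $G$ nodes remain.

*Proof.* The piece $z_i$ has at most $i$ distinct letters. The word $z_{i,S}$ has at most $i^2$. Indeed, all of $C_i$ occurs before the piece, so for a given first component, the second is either always $\bot$ or always in $C_i$.

Divide a path from the root into phases, where phase $j$ consists of the steps preceded by exactly $j$ near steps. The piece indices in phase $j$ are weakly decreasing and at most $m^{2^j}$. Shift these ranges to disjoint intervals of $[M]$, with later phases lower. The whole index sequence then becomes weakly decreasing. There are $G$ weakly decreasing sequences over $[M]$ of length at most $k$, which proves the second claim.

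The near step ending phase $j$ has at most $2^{m^{2^{j+1}}}$ choices of relation. The product over $j<t$ is $2^{M-m}$. ∎

Each letter in the sketch is a nested pair with $O(2^t\log m)=O(\log M)$ bits. A node therefore takes $O(M\log M)$ bits. The profiles determine the shape of the tree, so listing them in preorder uses $O(NM\log M)$ bits.

### A.2 Evaluating one retrieval

A *level-$\ell$ presentation* of a word $x$ is a list of items whose concatenation is $x$. An item is either a single letter or a pair $(\mathrm{Sk}_\ell(z),h)$ standing for $h(z)$. The letter map $h$ is given as a table on the letters of $z$.

**Lemma A.2 (Refinement).** Take any retrieval with the mask and tie rule of masked retrieval $\ell+1$, and with arbitrary score and update functions. From a level-$\ell$ presentation of its input, one can compute a level-$(\ell+1)$ presentation of its output. This takes polynomial time, given calls to the score and update functions.

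Each letter item becomes a letter item. Each sketch item becomes one letter item per cut and one child, with a new letter map, per piece.

*Proof.* By symmetry, assume the mask is Past. Consider an item, and let $y$ be the part of the input before it. By (P1), we can compute $\mathrm{prof}(y)$. For a letter item, (P2) then gives the output.

Now consider $(\mathrm{Sk}_\ell(z),h)$ with $z=c_1z_1\cdots c_rz_r$. The children supply every $\mathrm{prof}(z_i)$, after projection to first components in the near case. Hence we know the profile of the keys before each cut, and (P2) gives the outputs at the cuts.

Fix a piece $z_i$. At every position of this piece, the keys have the same first-occurrence order as $y\,h(c_1\cdots c_i)$.

If the retrieval is far, its ties are leftmost. By (P2), the output within the piece depends only on the position's letter in $z_i$. This defines the new map on the child $\mathrm{Sk}_{\ell+1}(z_i)$.

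If the retrieval is near, let $A$ consist of $h(C_i)$ and the letters of $y$. Choose
$$S=\Big\{(a,b)\in C_i^2:\ \mathrm{sc}(h(a),h(b))=\max_{v\in A}\mathrm{sc}(h(a),v)\Big\}.$$
At a position labelled $(a,b)$ in $z_{i,S}$, the nearest maximizer has value $h(b)$. At a position labelled $(a,\bot)$, all maximizers lie in $y$, so the selected value is determined by $h(a)$ and $\mathrm{prof}(y)$. In both cases the label determines the output. This defines the new map on the child $\mathrm{Sk}_{\ell+1}(z_{i,S})$. ∎

### A.3 Proof of Proposition 3.3

**Readout.** Start with the presentation $(\mathrm{Sk}_0(w),\mathrm{emb})$, where $\mathrm{emb}$ is the embedding. Apply Lemma A.2 at each masked retrieval. At an unmasked retrieval, compute the profile of the whole word and compose the resulting letter map with every item. The last entry of the final last-occurrence order is the readout vector.

Every letter item created along the way can be charged to the child chosen for the adjacent piece. By Lemma A.1, there are at most $2G$ items at any stage. Every table entry is an activation and has $\mathrm{poly}(s)$ bits. The running time is $\mathrm{poly}(N,s)$.

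**Update.** We compute $\mathrm{Sk}_\ell(x)$ recursively from any level-$\ell$ presentation of $x$. The root label follows from (P1). For $\ell<k$, assume again that the next mask is Past.

A first occurrence in $x$ is either a letter item or a cut of its sketch item. This is because a first occurrence in $h(z)$ is also a first occurrence in $z$. The profiles identify which letter items and cuts these are.

In the far case, apply Lemma A.2 to the retrieval that returns its query unchanged. All cuts of $x$ are now letter items. Splitting the list at them gives level-$(\ell+1)$ presentations of the pieces $x_i$, on which we recurse.

In the near case, observe that $\rho_S$ is itself a near retrieval. Its score is $\mathbf 1[(a,b)\in S]$. Its output is $(a,b)$ when $(a,b)\in S$, and $(a,\bot)$ otherwise. For each required child $(i,S)$, apply Lemma A.2 to $\rho_S$ and split at the cuts of $x$. This gives a presentation of $x_{i,S}$, on which we recurse.

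To append a symbol $c$, start from the presentation $(\mathrm{Sk}_0(w),\mathrm{id}),\,c$. There is one call per node of the new sketch, hence at most $N$ calls. In each call, the sketch items are disjoint subtrees of the old sketch, and there are at most $N+1$ letter items by the same charging argument. The update therefore takes time $\mathrm{poly}(N,M)$ and never consults the weights.

Finally, $M=\mathrm{poly}(N,s)$: either $M=m$ or $N\ge2^{M/2}$. Clocked polynomial-time algorithms on fixed-length encodings have polynomial-size Boolean circuits. Taking $\mathrm{Sk}_0(\varepsilon)$ as the initial state completes the proof. ∎

## B WITNESS CONSTRUCTIONS

We use a small extension of the restricted selections of Bergsträßer et al. (2026, Lemma 9). One retrieval can search for a key that carries a Boolean flag and agrees with the query on specified bits. It scores the flag plus the number of agreements.

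To maximize an integer field $x_j\in\{0,\dots,Q\}$ among such keys, multiply this score by $Q+1$ and add $x_j$. We set the field to zero at unflagged positions. The update copies the required fields and checks whether the search succeeded. Boolean circuits are implemented with ReLUs at polynomial cost. For lower bounds, only the behavior on the stated inputs matters.

### B.1 Packing

**Lemma B.1.** Let $m\ge16$, and prescribe $j\ge0$ masks from $\{\mathsf{Past},\mathsf{Future}\}$. There are a code for $[Q_j]$ over $\Sigma$ and $j$ near retrievals with these masks that have the following effect on every concatenation of codewords. They flag exactly one *head* position per codeword and compute the encoded letter there.

The size is $\mathrm{poly}(m,2^j)$. If all masks are Past, each head is the last position of its codeword.

*Proof.* For $j=0$, use the identity code. Otherwise we adapt the clock construction of MtM, Appendix H, to both directions. A codeword has $2^j$ symbols. Each carries a digit in $[\lfloor m/4\rfloor]$ and two control bits $e,f$.

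Split a codeword dyadically into level-$i$ cells of length $2^i$. A single position is its own head. A level-$i$ cell inherits the head of its right half if mask $i$ is Past, and that of its left half otherwise. Let $\alpha_i$ flag the level-$i$ heads.

Set $e=\alpha_1$. At a position with $\alpha_{i-1}=1$ and $\alpha_i=0$, where $i<j$, let $f$ be the value of $\alpha_{i+1}$ at the head of its level-$i$ cell. Each position meets this condition for at most one $i$. Set the remaining $f$ bits to zero.

The flags $\alpha_0=1$ and $\alpha_1=e$ are available initially. Retrieval $i$ scores keys by $\alpha_{i-1}$. Each level-$i$ head then selects the head of the other half of its cell and copies that half's digits. For $i<j$, every position also computes $\alpha_{i+1}=\alpha_i\wedge f(\text{selected key})$. After $j$ retrievals, each head holds all $2^j$ digits. ∎

**Lemma B.2 (Packing without clocks).** Let $t\ge1$, $h=2^t$ and $m>2h$. For $t$ Past masks, Lemma B.1 also holds with $Q_t$ replaced by $\prod_{i=0}^{h-1}(m-h-i)$.

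*Proof.* Reserve symbols $p_1,\dots,p_h$. The codewords are $p_1\cdots p_h\gamma$, where $\gamma$ consists of $h$ distinct unreserved symbols. In a concatenation, any $h$ consecutive symbols are distinct.

Suppose each position $i\ge g$ holds the window of $g$ symbols ending there, and $2g\le h$. Give a key score $-1$ if its own symbol belongs to the query's window, and score $0$ otherwise. This score is bilinear in indicator vectors. For $i\ge2g$, the nearest maximizer is $i-g$. Copying its window doubles $g$.

After $t$ retrievals, flag the positions whose stored window contains no reserved symbol. A position $i<h$ is excluded by its own symbol. The flagged positions are therefore exactly the ends of codewords. ∎

The next two constructions use the alphabet $[Q]$. After packing, they run on the heads by including the head flag in every search.

### B.2 Addresses from far retrievals

**Lemma B.3.** For $Q\ge2$ and $d\ge1$, there are $d+2$ far Past retrievals, of size $\mathrm{poly}(d,\log Q)$ on binary-coded letters, whose language requires $\binom{d+Q-2}{Q-2}$ bits.

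*Proof.* We use the monotone stack familiar from the construction of Cartesian trees (Gabow et al., 1984). Put $\mathrm{st}(0)=\varepsilon$. Obtain $\mathrm{st}(i)$ from $\mathrm{st}(i-1)$ by deleting all trailing letters smaller than $x_i$ and appending $x_i$. Each stack is weakly decreasing. The stacks increase strictly in lexicographic order as $i$ grows.

*Computing the stack.* We maintain the following invariant. After $r$ retrievals, position $i$ holds $y_r(i)$, the truncation of $\mathrm{st}(i)$ to at most $r$ letters. It also knows whether it is *open*, meaning $|\mathrm{st}(i)|>r$. For $r=0$, every position is open and holds $\varepsilon$.

Let $i$ be open. Let $p$ be the position that pushed entry $r$ of its stack, with $p=0$ if $r=0$. Then $\mathrm{st}(p)=y_r(i)$. Every position in $(p,i]$ has a stack properly extending this word. No position $j\le p$ does, by lexicographic monotonicity. The open keys $j<i$ with $y_r(j)=y_r(i)$ are therefore exactly the positions in $(p,i)$.

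Retrieve the largest letter $c$ among these keys, with $c=0$ if there are none. Entry $r+1$ of $\mathrm{st}(i)$ was pushed by the first maximal letter in $(p,i]$. It therefore equals $\max(c,x_i)$, and $i$ remains open exactly when $c\ge x_i$. Positions that are not open keep their data. This establishes the invariant for $r+1$.

After $d+1$ retrievals, the last position $L$ deletes the first letter of $y_{d+1}(L)$. One more retrieval tests whether the result equals $y_{d+1}(j)$ for some $j<L$.

*Distinguishing prefixes.* Let $\mathcal Y$ be the set of weakly decreasing words of length $d$ over $[Q-1]$. It has $\binom{d+Q-2}{Q-2}$ elements. For $\mathcal F\subseteq\mathcal Y$, let $w_{\mathcal F}$ list the edge labels of the trie of $\mathcal F$ in preorder, visiting children in increasing order.

After each letter, the stack spells the current trie node. Indeed, a new child's label removes its smaller preceding sibling and that sibling's descendants, and removes no ancestor. The stacks of length $d$ along $w_{\mathcal F}$ are thus exactly the members of $\mathcal F$.

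Now append $Qy$ with $y\in\mathcal Y$. All new stacks begin with $Q$, and the last one is $Qy$. The word is accepted exactly when $y\in\mathcal F$. Hence all $2^{|\mathcal Y|}$ prefixes are distinguishable. ∎

### B.3 Three retrievals for disjointness

**Lemma B.4.** Let $Q\ge16$, and let $X\ne\mathsf{Past}$, $Y\ne\mathsf{All}$ and $Z\ne\mathsf{Future}$. Three retrievals with masks $X,Y,Z$, the second of them near, can force $2^{Q/5}$ bits. Their size is $\mathrm{poly}(\log Q)$ on binary-coded letters.

*Proof.* Put $n=\lfloor(Q-1)/2\rfloor$ and name letters $\#,a_1,\dots,a_n,b_1,\dots,b_n$. A prefix has the form $\#A_1\#\cdots\#A_r\#$, where each block lists the $a_i$ for some set of indices. The suffix lists the $b_i$ for a nonempty query set.

With mask $X$, each $a_i$ searches for $b_i$ and becomes *marked* if it finds one. With mask $Y$, each $\#$ searches for the nearest marked letter or $\#$. It becomes *good* if it finds a $\#$. For either direction of $Y$, a good $\#$ exists exactly when some block is disjoint from the query. With mask $Z$, the last position searches for a good $\#$. After packing, that position need not be a head.

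Take the blocks to be an arbitrary family of $\lfloor n/2\rfloor$-subsets of $[n]$. Querying the complement of such a subset tests whether it belongs to the family. Hence
$$b(R)\ge\binom{n}{\lfloor n/2\rfloor}\ge2^{n/2}\ge2^{Q/5}.\qquad∎$$

**Proof of Proposition 3.4.** For item 1, compose Lemma B.1 or B.2 with Lemma B.3, taking $d=k-t-2$. For $t=0$, no packing is needed. For item 2, compose Lemma B.1, with $j=t-1$, and Lemma B.4. ∎

## C THE MEMORY LAW AND ITS CONSEQUENCES

### C.1 Proof of Theorem 3.1

Since $G\le(k+1)^M$ and $M\le2u$, Proposition 3.3 gives $\log B=O(u\log k)$.

For $m\ge16$, we have $\lfloor m/4\rfloor\ge m^{2/5}$. Thus $Q_t\ge u^{2/5}$ and $Q_{t-1}\ge u^{1/5}$. Also $Q_t\ge t+4$.

If $k\ge Q_t^2$, Proposition 3.4(1) gives
$$B\ge\binom{k}{Q_t-2}\ge(k/Q_t)^{Q_t-2}\ge k^{(Q_t-2)/2}.$$
If $k<Q_t^2\le u^2$, Proposition 3.4(2) gives
$$\log_kB\ge\frac{Q_{t-1}}{10\log u}.$$
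In both cases $\log_kB=\Omega(u^{1/6})$, proving item 1.

For fixed $m$ and $t$, the two propositions place both limits between $Q-2$ and $M$. Use the product value of $Q$ when $t\ge1$, and $Q=m$ when $t=0$. For fixed $t$, both endpoints are $(1+o(1))m^{2^t}$ as $m\to\infty$. This proves item 2.

Item 3 is the case $t=0$ of the two propositions, where $M=m$ and $N=G$. ∎

### C.2 Proof of Corollary 3.5

We have $k,m\le s$. Thus $N=\mathrm{poly}(s)$ for fixed $m,t$, and $N\le2^{\mathrm{poly}(s)}$ for fixed $t$. Proposition 3.4(1), with $t=0$ and $k=m$, gives causal sources of size $\mathrm{poly}(m)$ requiring $\binom{2m-4}{m-2}$ bits.

In general, the compiler gives $\log\log b(R)=O(2^t\log s)$. A doubly exponential requirement therefore forces $2^t\ge s^{\Omega(1)}$. Conversely, the witness of Proposition 3.4(2) with $m=16$ has size $2^{\Theta(t)}$ and requires $2^{2^{\Omega(2^t)}}$ bits. ∎

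### C.3 Proof of Corollary 3.6

Take a shortest accepted word and run the readout of Appendix A.3. The final presentation has at most $2G$ items. On the interval of a sketch item with word $z$, the activations at *every* layer are letter images of $z$. This holds because earlier labels are recovered by taking first components.

Suppose $|z|>(M+1)^{4M}$. Then two positions $p<p'$ have the same pair $(\mathrm{prof}(z_{<p}),\mathrm{prof}(z_{\ge p}))$. At each layer, write the whole activation word as $\alpha\beta\gamma$, where $\beta$ occupies $[p,p')$. By (P1),
$$\mathrm{prof}(\alpha)=\mathrm{prof}(\alpha\beta),\qquad\mathrm{prof}(\beta\gamma)=\mathrm{prof}(\gamma).$$
Deleting $\beta$ preserves the profiles to the left and right of every surviving position. By (P2) and induction on layers, deleting these input positions preserves every surviving activation. The last position survives, contradicting minimality. This proves the length bound. For fixed $m,t$, the bound is polynomial, so non-emptiness is in NP.

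For hardness, let $e_j(i)=\mathbf 1[i>j]$, starting from $e_0=1$. A far Past retrieval scoring $e_{j-1}$ selects position $j$ whenever $i>j$, and finds no flagged key otherwise. It therefore computes $e_j$ and reads the $j$th symbol. Given a Boolean formula in $n$ variables, use $n$ such retrievals. Accept if $e_n(L)=1$ and the first $n$ symbols encode a satisfying assignment. This reduces satisfiability to non-emptiness with $t=0$. ∎

## D MASK SEQUENCES

### D.1 Pivot-free sequences

**Lemma D.1.** Consider a pivot-free network with $k'$ masked retrievals. Suppose its input stream contains at most $W$ distinct vectors, each of $\mathrm{poly}(s)$ bits. Its decision can be maintained by a recurrence of size $(W+1)^{O(2^{k'})}\mathrm{poly}(s)$.

*Proof.* After the first mask other than Past, only the last retrieval can be masked. The sequence therefore has the form $\mathsf{Past}^*\mathsf{Future}^{\le1}\mathsf{All}^*\mathsf{Past}^{\le1}$.

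For each leading Past retrieval, keep the profile of its input so far, as in MtM, Theorem 4.3. By (P2), its output stream can be produced online. Let $x$ be the stream after these retrievals.

If a Future retrieval follows, let $y_i=(x_i,b_i)$. Here $b_i$ is the key selected among the later positions received so far, or $\bot$ if there are none. When a new vector $x'$ arrives, each old pair $(v,b)$ becomes $(v,b')$, where $b'$ is the winner for query $v$ among $b$ and $x'$. This is a letter map on $y$, followed by appending $(x',\bot)$. If there is no Future retrieval, put $y=x$.

By (P1), we can maintain the last letter of $y$ and the profile of the rest. At readout, the Future update and each All retrieval act on these data by computable letter maps. A final Past retrieval is needed only at the last position, where (P2) evaluates it.

A masked retrieval takes $v$ distinct values to at most $v(v+1)$, and an unmasked one does not increase their number. Every list thus has fewer than $(W+1)^{2^{k'}}$ entries. ∎

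Taking $W=m$ proves Theorem 4.1(1).

### D.2 Records across a boundary

We use a variant of the classical crossing-sequence argument. Let $p$ be the last pivot. Layer $\ell$ means the input to retrieval $\ell+1$, now counting all retrievals.

A *record* consists of a left profile $\lambda_\ell$ and a right profile $\nu_\ell$ for each $0\le\ell<p$. Let $A_\ell$ be the set of letters in these two profiles. A record is *admissible* if $A_0\subseteq\mathrm{emb}(\Sigma)$ and the following hold for $1\le\ell<p$.

- If retrieval $\ell$ is masked, then $A_\ell\subseteq\mathrm{up}_\ell\big(A_{\ell-1}\times(A_{\ell-1}\cup\{\bot\})\big)$.
- If it is unmasked, then $\lambda_\ell,\nu_\ell$ are the images of $\lambda_{\ell-1},\nu_{\ell-1}$ under its letter map for the profile $\lambda_{\ell-1}\nu_{\ell-1}$.

The true profiles on the two sides of any input boundary form an admissible record.

Put $V_j=(m+1)^{2^j}$. Free choices occur only at layer $0$ and after the $a$ masked retrievals. After $j$ masked retrievals, they consist of four repetition-free lists from an already determined set of fewer than $V_j$ vectors. The number of admissible records is therefore
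$$K\le\prod_{j=0}^{a}V_j^{4V_j}=2^{O(V\log V)}.$$

We next define transitions on a symbol $c$ between admissible records $(\lambda,\nu)$ and $(\lambda',\nu')$. Put $x^0=\mathrm{emb}(c)$. Let $x^{\ell+1}$ be the output of retrieval $\ell+1$ at a position with value $x^\ell$, left profile $\lambda_\ell$ and right profile $\nu'_\ell$. The transition exists, and emits $x^p$, when
$$\lambda'_\ell=\lambda_\ell\,\mathrm{prof}(x^\ell),\qquad\nu_\ell=\mathrm{prof}(x^\ell)\,\nu'_\ell\qquad(0\le\ell<p).$$
A *run* starts at a record whose left profiles are all empty.

For a given input and end record, there is at most one run. To see this, note that the input determines all layer-$0$ values. The values at layer $\ell$ determine its left profiles forward from the start, and its right profiles backward from the end. These in turn determine the values at layer $\ell+1$.

If the end record has empty right profiles, the same induction shows that the run is the true computation. Conversely, the true computation is such a run.

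The RNN stores a reachability flag for each record. For each reachable record, it also stores the state of Lemma D.1 for the retrievals after $p$, applied to that run's emitted stream. These retrievals are pivot-free because $p$ is the last pivot. By uniqueness, each record has at most one reachable predecessor on a given symbol, so the update is well defined. The readout uses the reachable record with empty right profiles.

In any run, all queries and keys of retrieval $p$ lie in the set $A_{p-1}$ of its end record. The run therefore emits fewer than $V^2$ distinct vectors. Each copy of Lemma D.1 has size
$$(V^2)^{O(2^{k-a})}\mathrm{poly}(s)=m^{O(2^k)}\mathrm{poly}(s).$$
Hard-wiring the transitions adds a factor polynomial in $K$ and $s$. This proves Theorem 4.1(2).

### D.3 Lower bounds

Retrievals not mentioned below write only to unused coordinates.

If there is a pivot, use the $a$ masked retrievals before the last pivot for Lemma B.1. Apply Lemma B.4 to that pivot, a masked retrieval strictly between it and $D$, and retrieval $D$. This forces $2^{Q_a/5}$ bits.

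If $k\ge3$, the first $D-3$ retrievals include at least $k-3$ masked ones. Use these to pack an alphabet of size $Q=Q_{k-3}$. If $\mu_{D-2}=\mu_{D-1}=\mathsf{Future}$, Lemma B.4 on the last three retrievals forces $2^{Q/5}\ge Q/3$ bits.

Otherwise, use the letters of Lemma B.4. Let the prefix list an arbitrary subset of $\{a_1,\dots,a_n\}$, and let the suffix be $b_i\#$. One of retrievals $D-2$ and $D-1$ is not Future. It lets the last position fetch the index $i$, and retrieval $D$ then tests whether $a_i$ occurred. The $2^n$ prefixes are distinguishable, so $b(R)\ge n\ge Q/3$. This proves Theorem 4.1(3). ∎
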